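# Robust shadow estimation without calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust shadow estimation [Chen *et al.*, PRX Quantum 2, 030348 (2021)] removes measurement noise by calibrating on a trusted state, and assumes that the noise is stationary and Markovian. We show that the calibration and both assumptions can be dropped when the noise is gate-independent and corrupts a limited number of output bits. Our protocol uses $h\ge t$ spare qubits in an arbitrary unknown state. It is exactly unbiased for all noise that corrupts at most $t$ bits, even noise caused by an environment entangled with the state. For $k$-qubit observables, with either the global or the local Clifford group, the sampling overhead is $\exp O(1+t^2/h+t\sqrt{k/h})$. Constant error rates are also tolerated. We prove matching lower bounds that allow arbitrary unitary gates. In particular, the optimal variance for a Pauli observable is determined exactly by the extremal polynomial problem behind small-error quantum search. It stays bounded on $n$ qubits if and only if $t=O(\sqrt n)$.

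## I. Introduction

Quantum devices have grown well past the size at which their states can be reconstructed in full. Experiments instead estimate selected properties, such as fidelities, correlation functions and energies. Shadow estimation [1] predicts $M$ such properties from a number of randomized measurements logarithmic in $M$.

The measurements are themselves noisy. Known noise can be inverted [2]. For unknown noise, Chen, Yu, Zeng and Flammia [3] introduced **RShadow**, which repeats the experiment on a trusted state $|0\rangle^{\otimes n}$ and divides by the result (see also [4]). It assumes that the noise is gate-independent, stationary and Markovian.

The Markovian assumption excludes any disturbance that affects both the preparation and the readout of one shot. Suppose that, with probability $2\xi$, such a disturbance changes the state under study from $|0\rangle$ to $|1\rangle$ and also randomizes its readout. A perfect calibration finds the contrast $1-2\xi$. **RShadow** then reports $\langle Z\rangle=1$, while the true value is $1-4\xi$.

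Several later works relax the requirements of [3]. The calibration can be taken from known symmetries of the state [5] or from random gate sequences [6]. Jayakumar *et al.* [7] showed that a state and a fixed readout matrix are jointly identifiable up to one gauge parameter, which prior information can fix. These methods treat the noise as a channel independent of the preparation. Drifting sources have been analyzed for a known detector [8], and gate dependence is studied in [9]. Repetition codes suppress readout errors but need clean ancillas [10].

In this work, we ask how much the calibration is worth, and what it costs to do without it. We retain gate independence and add a promise on the number of wrong output bits. Under these conditions we remove the bias with no reference state and no knowledge of the state or the error distribution. We also determine the optimal cost. To our knowledge, no earlier shadow protocol does this for unknown correlated noise that may be entangled with the state.

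The method is a form of Richardson extrapolation [11]. Its closest predecessor amplifies readout noise through the parity of repeated measurements [12]. Here each detector is used once per shot, and the noise is amplified by reading one parity through more detectors.

## II. Preliminaries

The register has $n$ qubits. Of these, $h$ are *helpers* and the rest are *data*. The helpers may be in any state, and may be entangled with the data. For bit strings, write $|z|$ for the Hamming weight and $\chi_z(x)=(-1)^{z\cdot x}$.

Observables act on the data and are taken to be traceless. We consider the two groups $\mathbb G$ of [1,3]. For the *global* Clifford group, $k$ is the number of data qubits. For the *local* Clifford group, there may be any number of data qubits, and each observable acts on at most $k$ of them.

In noiseless shadow estimation, one applies a random $U\in\mathbb G$ and measures a string $x$. With $\mathcal M$ the average measurement channel, the single-round estimator of $\operatorname{Tr}(O\rho)$ is

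$$
\langle x|U\mathcal M^{-1}(O)U^\dagger|x\rangle=\sum_{1\le|z|\le k}o_z(U)\chi_z(x). \tag{1}
$$

This equation defines $o_z(U)$ for $z$ supported on the data. The estimator is unbiased, and its second moment is at most [1]

$$
S(O)=3\operatorname{Tr}O^2\ \text{(global)},\qquad S(O)=4^k\|O\|_\infty^2\ \text{(local)}. \tag{2}
$$

For the local group and $O=\tilde O\otimes I$, the proof gives the stronger bound $2^k\operatorname{Tr}\tilde O^2$; see [3, App. C].

## III. Calibration-free shadow estimation

**Assumptions 1.** The following hold in each round, conditioned on the past.

- **B1.** The register and an environment are in an arbitrary joint state $\omega$. The chosen unitary acts on the register. An arbitrary POVM $\{E_b\}_{b\in\{0,1\}^n}$ then acts on register and environment together. Neither $\omega$ nor the POVM depends on the present choice of unitary.
- **B2.** With $\omega_E$ the reduced state of the environment, define the error distribution
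$$q(e)=2^{-n}\sum_u\operatorname{Tr}\big[E_{u\oplus e}(|u\rangle\langle u|\otimes\omega_E)\big].$$
One of two promises is given. The noise has *weight at most $t$* if $q(e)=0$ for $|e|>t$. It has *rate at most $\xi$* if, for every $j$, a uniformly random set of $j$ detectors is entirely faulty with probability at most $\xi^j$.

The noise model of [3] for $n$-qubit Clifford gates is the case of **B1** with no environment and a fixed POVM. There, $q(0)$ is the fidelity $F_Z$. The rate promise covers local noise with single-qubit fidelities at least $1-\xi$. It also covers every correlated noise of weight at most $\xi n$. Some promise is necessary, because a detector that occasionally outputs a uniform string imitates a depolarized state.

Let $\rho_\tau$ be the reduced state of the register in round $\tau$, given the past. As in [8], the target is $\bar\rho=R^{-1}\sum_{\tau\le R}\rho_\tau$. If each round has the same reduced state $\rho$, then $\bar\rho=\rho$.

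The protocol rests on one observation. Place $w$ errors at random among $N$ detectors. A parity read through $j$ of these detectors is attenuated by

$$
K_w(j)=\binom Nw^{-1}\sum_i(-1)^i\binom ji\binom{N-j}{w-i}. \tag{3}
$$

This is a polynomial in $j$ of degree at most $w$, and $K_w(0)=1$. CNOT gates let us increase $j$ without changing the parity being measured. We can therefore extrapolate to $j=0$.

Let $h\ge t\ge1$. Choose integer nodes $0\le r_0<\dots<r_t\le h$, with Lagrange polynomials $L_i(x)=\prod_{j\ne i}(x-r_j)/(r_i-r_j)$. We use nodes attaining

$$
A=A(k,h,t):=\min_{r_0,\dots,r_t}\sum_i|L_i(-k)|. \tag{4}
$$

Proposition 1 in Appendix A gives $A\le\exp O(1+t^2/h+t\sqrt{k/h})$.

**Algorithm 1 (CFShadow).** Repeat steps 1–4 for $R$ rounds.

1. Apply a uniformly random $U\in\mathbb G$ to the data.
2. Draw $i$ with probability $|L_i(-k)|/A$, and let $s$ be the indicator of the first $r_i$ helpers. Draw a uniform string $a$ supported on the data. Apply the CNOT circuit $T:x\mapsto x\oplus(s\cdot x)a$.
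3. Apply a uniform permutation $\pi$ of all $n$ qubits, then a uniform Pauli $X^uZ^v$. Measure $b$ and set $\hat x=T\pi^{-1}(b\oplus u)$.
4. For each observable, compute
$$\hat o=\sum_{1\le |z|\le k}W_z\,o_z(U)\chi_z(\hat x),\qquad W_z=2A\,\mathbf 1[a\cdot z=1]\,\frac{L_i(-|z|)}{|L_i(-k)|}.$$
5. Clip each $\hat o$ at $\pm4A^2S/\varepsilon$ and average over the rounds. Here $S$ bounds every $S(O)$, and $\varepsilon$ is the target accuracy.

Steps 2 and 3 use $O(n)$ Clifford gates. The observables can be chosen after the experiment.

## IV. Calibration-free shadow estimation using the global Clifford group

**Theorem 1 (Informal).** *Consider $M$ observables on $k$ qubits with $\operatorname{Tr}O^2\le1$. If the noise has weight at most $t\le h$, then $\hat o$ is exactly unbiased, and accuracy $\varepsilon$ is reached with*

$$R=e^{O(1+t^2/h+t\sqrt{k/h})}\,\varepsilon^{-2}\log M.$$

*For each fixed $\gamma>0$, noise of sufficiently small rate $\xi$ is handled with $R=e^{O(1+k\xi)}\varepsilon^{-2-\gamma}\log M$.*

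The rigorous versions are Theorems 6 and 7 in Appendix B. With $h=k$, the overhead is $e^{O(t)}$ at every system size. With $h=kt^2$, it is an absolute constant. For comparison, **RShadow** has overhead about $e^{2k\xi}$ under local noise.

## V. Calibration-free shadow estimation using the local Clifford group

**Theorem 2 (Informal).** *Consider $M$ observables that are $k$-local and satisfy $\|O\|_\infty\le1$. If the noise has weight at most $t\le h$, then $\hat o$ is exactly unbiased, and accuracy $\varepsilon$ is reached with*

$$R=e^{O(1+t^2/h+t\sqrt{k/h})}\,4^k\varepsilon^{-2}\log M.$$

*Noise of rate $\xi$ below an absolute constant is handled with $R=O\big((4^k\varepsilon^{-2})^{1+O(\sqrt\xi)}\log M\big)$.*

This also follows from Theorems 6 and 7. Neither the cost nor the number of helpers depends on the number of data qubits. The corresponding estimation bound in [3] assumes product noise, while Theorem 2 permits arbitrary correlations.

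## VI. Optimality

In this section a protocol may apply *any* $n$-qubit unitary before its single readout in each round. Fix a nonidentity Pauli operator $P$ and $1\le t<n$. Define

$$A_*=A(1,n-1,t),\qquad Q=\binom{n+t+1}{t+1}\Big/\binom n{t+1}.$$

Call a single-round estimator *unbiased* if it is so for every state and every noise of weight at most $t$.

**Theorem 3.** *(a) The least worst-case variance of an unbiased estimator of $\operatorname{Tr}(P\rho)$ is exactly $A_*^2$. It satisfies $Q-1\le A_*^2\le n(Q-1)$. It stays bounded if and only if $t=O(\sqrt n)$, and for $t/n\to\xi<1$,*

$$\frac1n\ln A_*^2\to(1+\xi)\ln(1+\xi)+(1-\xi)\ln(1-\xi).$$

*(b) Let $n\ge161k$ be even. Suppose one ensemble of unitaries gives unbiased estimators of all weight-$k$ $Z$-strings on $n/2$ data qubits. Then one of them has worst-case variance at least $\frac18\exp\max\{t^2/n,\ t\sqrt{k/n}\}$.*

Without noise, the task in (b) has variance at most one. For $t\le n/2$, **CFShadow** with step 1 omitted solves it with variance at most $4A(k,n/2,t)^2$. Both terms in our exponent are therefore necessary.

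The same expression governs the smallest failure probability of a quantum search with $t$ queries among $n$ items, of which at least $k$ are marked [13]. Both problems reduce to asking how large a degree-$t$ polynomial can be at zero when it is bounded at $k,\dots,n$.

We next allow biased and adaptive protocols. Let $R^*$ be the least number of rounds needed to estimate $\operatorname{Tr}(P\bar\rho)$ within $\varepsilon$, with probability $2/3$, under all noise of weight at most $t$.

**Theorem 4.** *There are absolute constants $c,C,\xi_0>0$ such that, for $1\le t\le\xi_0n$ and $\varepsilon\le1/6$,*

$$c\,\varepsilon^{-2}e^{cD}\le R^*\le C\,\varepsilon^{-2}e^{CD},\qquad D=\frac tn\min\Big\{t,\ln\frac1\varepsilon\Big\}.$$

*For all $1\le t<n$ and $\varepsilon\le e^{-Ct}$, we have $A_*^2/81\le\varepsilon^2R^*\le4A_*^2$. The lower bounds hold in each of the following settings.*

1. *The noise is a fixed unknown channel, and there is no reference state.*
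2. *The rounds are independent and identical, and the protocol is told $\{E_b\}$ and $\omega_E$, but the environment may be correlated with the register.*

Under stationary Markovian noise, calibration thus saves at most a factor $e^{O(1+D)}$ for this task. When the environment may be correlated with the state, even a perfect separate calibration leaves the lower bound intact. The proofs are in Appendix C.

## VII. Reference qubits within the shot

Trusted qubits do help against such an environment if they are measured together with the data. Replace the helpers by $m$ qubits in $|0\rangle$, and omit step 2. The permutation hides the data among the references, as in the trap code [14]. If $j$ references read $1$, use

$$
W_z=\sum_{i=0}^{j}\binom{|z|+i-1}{i}2^i\binom ji\Big/\binom mi. \tag{5}
$$

**Theorem 5.** *For either group and noise of weight at most $t\le m$, this estimator is exactly unbiased. If $t<m/2$, its second moment is at most $(1-2t/m)^{-2k}S(O)$.*

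The proof is in Appendix D. For the local group, this needs only single-qubit gates and permutations. With $m=n/2$ and $t=\xi n$, where $\xi<1/4$, the overhead is at most $(1-4\xi)^{-2k}$. Without references, exact unbiasedness costs $e^{\Omega(\xi^2n)}$.

## VIII. Concluding remarks

We have shown that a bound on the number of errors can replace the trusted state, stationarity and Markovianity in robust shadow estimation.

The main limitation is that **B1** must hold for the CNOT and permutation stage. This is the assumption made for the global protocol of [3], but it is stronger than the gate independence needed for its local protocol. Without references, entangling gates are unavoidable. Under single-qubit gates and permutations, the state $(I+Z_1)/2^n$ with $t$ random flips is indistinguishable from the noiseless state $(I+(1-2t/n)Z_1)/2^n$.

Gate-dependent errors with diagonal Kraus operators in that stage are harmless, because they preserve the diagonal blocks used in Lemma 1. Gate-dependent bit flips are not covered. The optimal dependence on $k$ and $h$ for fidelity estimation also remains open.

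## Appendix A: Preliminaries

### 1. Twirling with an environment

The first lemma is the usual measurement twirl [4], with the environment retained.

**Lemma 1.** *Let $\rho$ be the reduced state of $\omega$. There are states $\rho_e$ with $\sum_eq(e)\rho_e=\rho$ and the following property. For every unitary $V$ followed by a uniform Pauli $X^uZ^v$, the record $b\oplus u$ is distributed as $x\oplus e$. Here $e\sim q$, and $x$ is an ideal outcome on $V\rho_eV^\dagger$.*

*Proof.* The operators $N_e=2^{-n}\sum_u\langle u|E_{u\oplus e}|u\rangle$ form a POVM on the environment. Define $q(e)\rho_e=\operatorname{Tr}_E[(I\otimes N_e)\omega]$. Averaging over $v$ leaves only the diagonal blocks $\omega_x=\langle x|V\omega V^\dagger|x\rangle$. After averaging over $u$, the record $y$ has probability

$$\sum_x\operatorname{Tr}[N_{x\oplus y}\,\omega_x]=\sum_eq(e)\langle y\oplus e|V\rho_eV^\dagger|y\oplus e\rangle.\qquad\square$$

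### 2. Reweighted shadows

**Lemma 2.** *Let $f$ be a fixed real function with $|f(z)|\le B$. In the noiseless protocol on any state, $Y=\sum_zf(z)o_z(U)\chi_z(x)$ satisfies $\mathbb EY^2\le B^2S(O)$.*

*Proof.* For the local group, let $O_z$ be the part of $O$ spanned by Paulis with support exactly $z$. Then $Y$ is the estimator (1) for $\sum_zf(z)O_z$. The $O_z$ are orthogonal, so $\mathbb EY^2\le2^kB^2\operatorname{Tr}\tilde O^2\le B^2S(O)$.

For the global group, write $\mathbb EY^2=\sum_{z,z'}f(z)f(z')H_{zz'}$, where $H_{zz'}=\mathbb E[o_zo_{z'}\chi_{z\oplus z'}(x)]$. The law of $U$ is invariant under left multiplication by CNOT circuits. These act transitively on ordered pairs of distinct nonzero strings. Hence all off-diagonal entries of $H$ are equal.

Let $S_1$ and $S_2$ be the diagonal and off-diagonal sums, and put $d=2^k$. Here $\mathcal M^{-1}(O)=(d+1)O$, and $U^\dagger Z^zU$ is a uniform nonidentity Pauli up to sign. Therefore

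$$S_1=(d-1)(d+1)^2\frac{\operatorname{Tr}O^2}{d(d^2-1)}\le\tfrac32\operatorname{Tr}O^2.$$

Taking $f=1$ gives $0\le S_1+S_2\le3\operatorname{Tr}O^2$. It follows that

$$\mathbb EY^2\le B^2(S_1+|S_2|)\le B^2\max\{S_1+S_2,\,2S_1\}\le3B^2\operatorname{Tr}O^2.\qquad\square$$

### 3. The extrapolation constant

Let $\mathsf T_t$ be the Chebyshev polynomial of degree $t$. For real $p$ of degree at most $t\le h$, write $\|p\|=\max_{[0,h]}|p|$. We use three classical facts.

- **(F1)** There are absolute constants $C_1,C_2\ge1$ with $\|p\|\le C_1e^{C_2t^2/h}\max_{r=0,\dots,h}|p(r)|$ [15].
- **(F2)** We have $|p(-k)|\le \mathsf T_t(1+2k/h)\|p\|$ and $\|p^{(i)}\|\le(2/h)^i\,\mathsf T_t^{(i)}(1)\|p\|$. These are the inequalities of Chebyshev and V. Markov [16].
- **(F3)** Let $\Delta$ be the forward difference. For $j<n$, the degree-$j$ polynomials $\phi_j(x)=j!\,\Delta^j\big[\binom xj\binom{x-n}j\big]$ are orthogonal on $\{0,\dots,n-1\}$. Their squared norms are $n\prod_{i=1}^j(n^2-i^2)/(2j+1)$ [17].

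**Proposition 1.**

1. $A(k,h,t)=\max\{p(-k):\deg p\le t,\ |p(r)|\le1\text{ for }r=0,\dots,h\}$.
2. $A(k,h,t)\le C_1\exp\big(C_2t^2/h+2t\sqrt{k/h}\big)$.
3. $Q-1\le A_*^2\le n(Q-1)$, *and* $A_*^2\ge\frac12e^{t^2/n}$.

Part 2 is the argument of [13]. Coefficient vectors such as $(L_i(-k))_i$ are known as dual polynomials for OR [18].

*Proof.* The dual of the linear program in part 1 minimizes $\sum_r|c_r|$, subject to $\sum_rc_rp(r)=p(-k)$ for all $p$ of degree at most $t$. A basic optimal solution is supported on $t+1$ nodes. On those nodes the constraints force $c_{r_i}=L_i(-k)$, which gives (4).

Part 2 follows from (F1), (F2) and $\mathsf T_t(1+2x)\le e^{2t\sqrt x}$.

For part 3, the factor $\binom xj$ vanishes at $0,\dots,j-1$, so $|\phi_j(-1)|=(n+1)\cdots(n+j)$. Put $Q_j=\prod_{i=0}^j\frac{n+1+i}{n-i}$, so that $Q_{-1}=1$ and $Q_t=Q$. By (F3),

$$\frac{\phi_j(-1)^2}{\sum_{r=0}^{n-1}\phi_j(r)^2}=Q_{j-1}\frac{2j+1}{n-j}=Q_j-Q_{j-1}.$$

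Thus the maximum of $p(-1)^2$ subject to $\sum_{r=0}^{n-1}p(r)^2\le1$ is $Q-1$. Comparing the Euclidean and maximum norms gives the first two inequalities. Since also $A_*\ge1$, we have $A_*^2\ge Q/2$. Finally,

$$\ln Q=\sum_{i=0}^t2\operatorname{artanh}\frac{2i+1}{2n+1}\ge\frac{2(t+1)^2}{2n+1}\ge\frac{t^2}n.\qquad\square$$

## Appendix B: Sample complexity of CFShadow

**Theorem 6.** *Assume **B1**, and let $S\ge S(O)$ for each of $M$ observables. Suppose that in every round, given the past, a uniform set of $k+h$ detectors contains more than $t$ errors with probability at most $\eta$. Then, given the past,*

$$|\mathbb E\hat o-\operatorname{Tr}(O\rho_\tau)|\le(1+A)\eta\sqrt S,\qquad\mathbb E\hat o^2\le4A^2S.$$

*In particular, $\hat o$ is unbiased for noise of weight at most $t$. If $(1+A)\eta\sqrt S\le\varepsilon/2$, then*

$$R\ge152A^2S\,\varepsilon^{-2}\ln(2M/\delta)$$

*rounds estimate all $\operatorname{Tr}(O\bar\rho)$ within $\varepsilon$, with probability at least $1-\delta$.*

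*Proof.* Apply Lemma 1 with $V=\pi TU$, and condition on $e$. Since $s\cdot a=0$, the map $T$ is an involution. Hence $\hat x=x\oplus Te'$, where $e'=\pi^{-1}e$ and $x$ is an ideal outcome on $U\rho_eU^\dagger$. The pair $(U,x)$ is independent of $(i,a,\pi)$.

For fixed $(i,a,\pi)$, the estimator has the form in Lemma 2, with $f(z)=W_z\chi_z(Te')$. The quantity $|L_i(-l)|$ increases with $l>0$, so $|f|\le2A$. This proves the second-moment bound.

For $z\ne0$, the event $a\cdot z=1$ has probability $1/2$. On this event $\chi_z(Te')=\chi_{z\oplus s}(e')$, and $|z\oplus s|=|z|+r_i$. Let $w$ count the errors of $e'$ on the $N=|z|+h$ positions formed by the support of $z$ and the helpers. Given $w$, these errors are uniformly placed. By (3),

$$\mathbb E[f(z)\mid w]=\sum_iL_i(-|z|)\,K_w(|z|+r_i).$$

If $w\le t$, Lagrange interpolation shows that this equals $K_w(0)=1$. Otherwise its absolute value is at most $A$.

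Let $\eta(e)$ be the probability that a uniform set of $k+h$ detectors contains more than $t$ errors of $e$. Since $N\le k+h$, we have $|\mathbb Ef(z)-1|\le(1+A)\eta(e)$. Apply Lemma 2 to the function $\mathbb Ef-1$, and use Cauchy–Schwarz:

$$|\mathbb E[\hat o\mid e]-\operatorname{Tr}(O\rho_e)|\le(1+A)\eta(e)\sqrt S.$$

Averaging over $e$ proves the bias bound.

It remains to combine the rounds; compare [8]. Put $\sigma^2=4A^2S$. Since $(|y|-c)_+\le y^2/(4c)$, clipping at $\sigma^2/\varepsilon$ changes each conditional mean by at most $\varepsilon/4$. The centered clipped values are martingale differences bounded by $B=2\sigma^2/\varepsilon$, with conditional variances at most $\sigma^2$.

By Freedman's inequality [19], their sum exceeds $y$ in absolute value with probability at most $2\exp[-y^2/(2R\sigma^2+2By/3)]$. At $y=R\varepsilon/4$, this is at most $2\exp[-R\varepsilon^2/(38\sigma^2)]$. A union bound finishes the proof. $\square$

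**Theorem 7.** *There are absolute constants $C,\xi_0>0$ with the following property. Suppose the noise has rate at most $\xi\le\xi_0$. Let $\lambda=\ln(\sqrt S/\varepsilon)\ge\ln2$, and choose*

$$t=\lceil C(k\xi+\lambda)\rceil,\qquad h=\lceil t/(20\xi)\rceil.$$

*Then accuracy $\varepsilon$ and confidence $1-\delta$ are reached with*

$$R=e^{O(1+k\xi+\xi\lambda+\sqrt{k\xi\lambda})}\,S\varepsilon^{-2}\ln(2M/\delta).$$

*Proof.* For $C\ge20$ and $\xi_0\le0.03$, we have $h\ge t$ and $(k+h)\xi\le t/e^2$. A union bound gives

$$\eta\le\binom{k+h}{t+1}\xi^{t+1}\le\Big(\frac{e(k+h)\xi}{t+1}\Big)^{t+1}\le e^{-t}.$$

Proposition 1 gives

$$\ln(A/C_1)\le20C_2\xi t+2\sqrt{20k\xi t}. \tag{6}$$

Since $k\xi\le t/C$, the right side is at most $t/2$ for large $C$ and small $\xi_0$. For large $C$, we then have $(1+A)\eta\le2C_1e^{-t/2}\le e^{-\lambda}/2$. Theorem 6 applies, and substituting $t$ into (6) gives the stated $R$. $\square$

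## Appendix C: Lower bounds

Consider the states $\rho_\vartheta=(I+\vartheta P)/2^n$. For a unitary $V$, put $g_V(x)=\langle x|VPV^\dagger|x\rangle$. This function has mean zero and takes values in $[-1,1]$. Expand it as $g_V=\sum_y\hat g_V(y)\chi_y$. Under the bit flip $e$, the outcome has density $1+\vartheta g_V(b\oplus e)$ relative to the uniform distribution.

For a signed measure $\mu$ on errors, write $\hat\mu(y)=\sum_e\mu(e)\chi_y(e)$ and $(\mu*g)(b)=\sum_e\mu(e)g(b\oplus e)$. Parseval's identity gives

$$\mathbb E_b(\mu*g_V)^2=\sum_{y\ne0}\hat\mu(y)^2\hat g_V(y)^2\le\max_{y\ne0}\hat\mu(y)^2. \tag{7}$$

The duality between linear estimators and two-point lower bounds used below also appears in population recovery [20].

### 1. Proof of Theorem 3

Let $X(V,b)$ be unbiased. Comparing $\vartheta=1$ with $\vartheta=0$ gives $\mathbb E[X(V,b)g_V(b\oplus e)]=1$ for every $|e|\le t$, where $b$ is uniform.

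If $\deg p\le t$, then $y\mapsto p(|y|)$ has Fourier degree at most $t$. It therefore equals $\hat\mu$ for some $\mu$ supported on $|e|\le t$. Summing the last identity against $\mu$ and applying Cauchy–Schwarz gives

$$p(0)^2\le\operatorname{Var}_{\rho_0}(X)\cdot\mathbb E_V\sum_{y\ne0}p(|y|)^2\hat g_V(y)^2. \tag{8}$$

**(a)** By Proposition 1, we can choose $p(0)=A_*$ with $|p|\le1$ at $1,\dots,n$. The variance is then at least $A_*^2$.

For the converse, take optimal nodes for $A(1,n-1,t)$. Draw $i$ with probability $|L_i(-1)|/A_*$, and draw $y$ uniformly among strings of weight $1+r_i$. Map $P$ to $Z^y$ by a Clifford gate, apply a uniform Pauli, and output $A_*\operatorname{sgn}(L_i(-1))\chi_y(b\oplus u)$. Lemma 1, Eq. (3) with $N=n$, and interpolation show that this is unbiased. Its square is $A_*^2$.

The bounds and the boundedness criterion follow from Proposition 1. The limit follows from $n^{-1}\ln Q\to\int_0^\xi\ln\frac{1+x}{1-x}\,dx$.

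**(b)** Write $g_{V,P}$ to display the dependence on $P$. We have $\hat g_{V,P}(y)=2^{-n}\operatorname{Tr}(V^\dagger Z^yVP)$, so $\sum_P\hat g_{V,P}(y)^2\le1$ for each $y$. Some $P$ in the family therefore satisfies

$$\mathbb E_V\sum_{|y|\le k/2}\hat g_{V,P}(y)^2\le\frac{(2en/k)^{k/2}}{(n/2k)^k}=\Big(\frac{8ek}n\Big)^{k/2}\le e^{-k}.$$

Set $l=k/2$ and $p(j)=\mathsf T_t\big(\frac{n+l-2j}{n-l}\big)$. Then $|p|\le1$ on $[l,n]$ and $|p|\le p(0)$ on $[0,l]$. Also,

$$p(0)=\cosh\big(2t\operatorname{artanh}\sqrt{l/n}\big)\ge\tfrac12e^{2t\sqrt{l/n}}.$$

By (8), the variance is at least

$$\frac{p(0)^2}{1+e^{-k}p(0)^2}\ge\tfrac12\min\{p(0)^2,e^k\}.$$

If $t\le\sqrt{kn}$, this is at least $\frac18e^{t\sqrt{k/n}}$, and $t\sqrt{k/n}\ge t^2/n$. Otherwise $t^2/n$ is the larger exponent, and part (a) gives $\frac12e^{t^2/n}$. $\square$

### 2. Proof of Theorem 4

**Lemma 3.** *Suppose $\mu$ is supported on $|e|\le t$, with $\hat\mu(0)=A'>0$ and $|\hat\mu(y)|\le1$ for $y\ne0$. If $6\varepsilon\|\mu\|_1\le A'$, then at least $A'^2/(81\varepsilon^2)$ rounds are needed in both settings of Theorem 4.*

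*Proof.* Split $\nu=3\varepsilon\mu/A'$ into its positive and negative parts $\nu_\pm$. Their masses $\vartheta_\pm$ satisfy $\vartheta_+-\vartheta_-=3\varepsilon$ and $\vartheta_++\vartheta_-\le1/2$.

In setting 1, hypothesis $\pm$ uses the state $\rho_{\vartheta_\pm}$ and flips drawn from $\nu_\pm/\vartheta_\pm$. If the mass is zero, there are no flips.

In setting 2, the environment holds a classical pair $(e,\pm)$ with probability $\nu_\pm(e)$, and holds $(0,0)$ otherwise. The detector flips $e$. The register is in $\rho_1$ when the label agrees with the hypothesis, and in $\rho_0$ otherwise. The POVM and $\omega_E$ are the same under both hypotheses.

In either setting, $\operatorname{Tr}(P\rho)=\vartheta_\pm$ and the outcome densities are $1+\nu_\pm*g_V\ge1/2$. By (7), their $\chi^2$-divergence is at most $18\varepsilon^2/A'^2$ for every $V$. The chain rule bounds the relative entropy between the transcripts of an adaptive protocol by $18R\varepsilon^2/A'^2$.

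A successful protocol requires total variation distance at least $1/3$. By Pinsker's inequality, the relative entropy is then at least $2/9$. $\square$

*Lower bounds.* Fix $1\le t'\le t$. Partition the detectors into $n'=\lceil n/\lfloor t/t'\rfloor\rceil$ blocks of size at most $\lfloor t/t'\rfloor$. Then $t'<n'\le4nt'/t$. Choose $p$ of degree at most $t'$ with $|p|\le1$ at $1,\dots,n'$ and $p(0)=A':=A(1,n'-1,t')$. Proposition 1 gives $A'^2\ge\frac12e^{tt'/(4n)}$.

For a set $J$ of blocks, let $u_J$ be the uniform distribution on errors supported in those blocks. Then $\hat u_J(y)$ is $1$ if $y$ vanishes on all of them, and $0$ otherwise. Put $\tilde p(x)=p(n'-x)$ and

$$\mu=\sum_{|J|\le t'}\Delta^{|J|}\tilde p(0)\,u_J.$$

This measure is supported on $|e|\le t$. By Newton's formula, $\hat\mu(y)$ equals $p$ evaluated at the number of blocks meeting $y$. Thus $\hat\mu(0)=A'$, and $|\hat\mu|\le1$ elsewhere.

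Now $|\Delta^i\tilde p(0)|\le\|p^{(i)}\|$, with norms taken on $[0,n']$. Facts (F2) and (F1) give

$$\|\mu\|_1\le\sum_i\binom{n'}i\|p^{(i)}\|\le\|p\|\sum_i\frac{2^i\mathsf T_{t'}^{(i)}(1)}{i!}=\mathsf T_{t'}(3)\|p\|\le6^{t'}C_1e^{C_2t'}A'.$$

Lemma 3 therefore applies whenever $\varepsilon\le C_3^{-t'}$, where $C_3=36C_1e^{C_2}$.

Taking $t'=t$ gives $A'=A_*$, which proves the lower bound for small $\varepsilon$. In general, take $t'=\min\{t,\lfloor\ln(1/\varepsilon)/\ln C_3\rfloor\}$. If this is zero, apply Lemma 3 with the point mass at $e=0$ instead. In both cases,

$$R^*\ge\frac{e^{tt'/(4n)}}{162\,\varepsilon^2}\ge c\,\varepsilon^{-2}e^{cD}.$$

*Upper bounds.* Average the estimator of Theorem 3(a). Its errors in different rounds are martingale differences, so Chebyshev's inequality gives $R^*\le4A_*^2/\varepsilon^2$. By Proposition 1, this is at most $\varepsilon^{-2}e^{O(1+t^2/n)}$.

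Alternatively, map $P$ to $Z_1$ and apply Theorem 7 with $k=1$ and $\xi=t/n$. Its extrapolation order is $t''=O(\ln(1/\varepsilon))$. If $t''\le t$, its $\lceil t''n/(20t)\rceil$ helpers fit among the other $n-1$ qubits, and its cost is $\varepsilon^{-2}e^{O(1+(t/n)\ln(1/\varepsilon))}$. We then use the cheaper of the two protocols. If $t''>t$, then $t=O(\ln(1/\varepsilon))$ and the first bound suffices. $\square$

## Appendix D: Reference qubits within the shot

*Proof of Theorem 5.* The references are pure, so they remain in $|0\rangle^{\otimes m}$ in every $\rho_e$ of Lemma 1. Hence $j$ is the number of errors of $e'=\pi^{-1}e$ on the references.

Fix $z$ of weight $l$. Let $\psi(w)$ be the mean of $W_z\chi_z(e')$ when $w$ errors are placed uniformly on the support of $z$ and the references. To compute $\psi$, flip these $l+m$ bits independently with probability $x$. Then $\mathbb E\binom ji=\binom mix^i$, and (5) gives

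$$\sum_w\binom{l+m}wx^w(1-x)^{l+m-w}\psi(w)=(1-2x)^l\sum_{i=0}^m\binom{l+i-1}i(2x)^i=1+O(x^{m+1}).$$

Subtract $1$ from both sides. The lowest power of $x$ on the left is the least $w$ with $\psi(w)\ne1$. Therefore $\psi(w)=1$ for every $w\le m$. It follows that $\mathbb E[\hat o\mid e]=\operatorname{Tr}(O\rho_e)$, and averaging over $e$ proves unbiasedness.

Finally, $\binom ji/\binom mi\le(t/m)^i$. For $t<m/2$, summing the series in (5) gives $W_z\le(1-2t/m)^{-k}$. Lemma 2 then bounds the second moment. $\square$
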